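# Generic Identification of Joint Probabilities of Multivalued Potential Outcomes from Two Covariates: The Threshold for a Binary Exposure

Claude

*Autonomous unpublished manuscript*

## Abstract

Shingaki and Kuroki (2021) identified the joint probabilities of binary potential outcomes from observational data with two covariates $Z$ and $W$. They assumed that $Z$ is independent of the exposure and $W$ given the potential outcomes, and their rank condition needs four categories in each covariate. Under the same independence, we study how many categories are needed. Consider a binary exposure, an outcome with $r$ categories, and covariates with $k\le r^2$ and $l\le r$ categories. If $(2l-r)(k-r)>r(r-1)$, almost every distribution is identifiable. If the inequality is reversed, then for almost every distribution none of the joint probabilities is identifiable. At equality, almost every distribution is determined up to finitely many alternatives, and uniquely when $l=r$ or $k=r^2$. For any number of exposure levels, we find the fewest categories that each covariate can have when the other is rich enough. For a binary exposure and outcome, we give a necessary and sufficient rank condition for identifying a positive full distribution, and it can hold with three and two categories. The proofs are in the supplemental material.

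## 1 Introduction

### 1.1 Practical Background

The proportion of patients whom a treatment moves from a severe grade of disease to a mild one is a joint probability of two potential outcomes. The probabilities of necessity (PN), sufficiency (PS), and necessity and sufficiency (PNS) are built from probabilities of the same kind [2]. Even a randomized experiment generally only bounds them [3]. Covariates can supply the missing information. However, an outcome with ten grades has one hundred response types, and recorded covariates are often much coarser than that.

### 1.2 Existing Identification Conditions

One approach excludes some response types, through monotonicity or other support restrictions [3–5]. Another assumes that the transition from one potential outcome to the other is the same across trials or strata, and that the causal risks are available [6, 7].

Theorem 2 of Shingaki and Kuroki [1] needs neither assumption. It treats a binary exposure and outcome, and uses two proxies of the response type whose joint table has rank four in each exposure group. Later papers use covariates in experiments [8], under non-compliance [9], and together with mediators [10]. General proxy methods [11–13] rely on rank or completeness conditions, so each of two proxies needs at least as many values as the latent states it must separate. With $r$ outcome categories, the direct analogue of the condition in [1] needs $r^2$ categories in each covariate.

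### 1.3 Contribution

This paper improves Theorem 2 of [1] without changing its independence assumption.

- Theorem 1 gives strictly weaker rank conditions, for any finite exposure and outcome. In the binary case they are also necessary for identifying a positive full distribution.
- Theorem 2 gives the fewest categories that each covariate can have if almost every distribution is to be identifiable.
- Theorem 3, the main result, gives the trade-off between the two covariates for a binary exposure. It holds for almost every distribution. At interior points lying exactly on the threshold, it proves finiteness and leaves uniqueness open.

For example, with ten outcome grades, covariates with 33 and 7 categories generically identify all one hundred joint probabilities. Here $Z$ has fewer values than there are types, and $W$ has fewer values than there are types compatible with a single observation. To our knowledge, earlier identification conditions do not cover this range.

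Algebraically, the problem is a matrix factorization with a fixed zero pattern [15], or a pinned subspace-incidence system [14]. Our passage from tangent spaces to global uniqueness follows Connelly [16] and Chiantini and Ottaviani [17]. The count in Lemma 3 follows an idea of Schofield [18]. The main new step is a specialization that splits the Jacobian into small blocks with no loss in the dimension count.

## 2 Preliminary

Let the exposure $X$ take $m\ge2$ values and the outcome $Y$ take $r\ge2$ values. Let the covariates $Z$ and $W$ take $k$ and $l$ values. The *type* is the vector $U=(Y_1,\dots,Y_m)$ of potential outcomes, and consistency gives $Y=Y_X$. Put
$$N=r^m,\qquad n=r^{m-1}.$$
There are $N$ types. A *cell* $c=(x,y)$ is identified with the set of $n$ types having $u_x=y$, so each type lies in $m$ cells. We observe $p(x,y,z,w)$ and assume the following throughout.

**Condition 1** $Z\perp\!\!\!\perp(X,W)\mid U$.

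This is equivalent to Condition 5 of [1], which consists of $W\perp\!\!\!\perp Z\mid(X,U)$ and $X\perp\!\!\!\perp Z\mid U$. The dependence among $X$, $W$ and $U$ is unrestricted.

Let $b_u=(p(z\mid u))_z$. For $u\in c=(x,y)$, let $a_{u,c}=(p(x,u,w))_w$, and put $a_{u,c}=0$ for $u\notin c$. Stack these vectors over $c$ to form $a_u$. The observed $k\times l$ tables $T_c=(p(x,y,z,w))_{z,w}$, and the matrix $T$ formed by placing them side by side, satisfy
$$T_c=\sum_{u\in c}b_ua_{u,c}^\top,\qquad T=\sum_u b_ua_u^\top. \tag{1}$$
Let $T_{-u}$ consist of the tables $T_c$ with $u\notin c$.

The parameter $\theta=(b_u,a_u)_u$ ranges over a product of simplices $\Theta$. Two points are *equivalent* if they give the same $T$. We call $\theta$ *identifiable* if no other point of $\Theta$, including its boundary, is equivalent to it. In that case $p(u)$, $p(u\mid x)$, the causal risks and all probabilities of causation are determined. "Almost every" refers to Lebesgue measure on $\Theta$.

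## 3 Identification

### 3.1 Case 1: Identification based on rank conditions

**Theorem 1** *Under Condition 1, $\theta$ is identifiable if either of the following conditions holds.*

**Condition 2** *Every $T_c$ has rank $n$, and for every $u$ the column spaces of the $T_c$ with $c\ni u$ intersect in a line.*

**Condition 3** *$T$ has rank $N$, and every $T_{-u}$ has rank $N-1$.*

*Conversely, if $m=r=2$ and an interior point $\theta$ of $\Theta$ is identifiable, then Condition 2 or Condition 3 holds.*

Both conditions concern only the observed distribution. Theorem 1 contains Theorem 2 of [1]. Indeed, the invertibility assumed there makes the four $b_u$ independent, and also the four vectors $(p(x,u,w))_w$ for each $x$. This implies Condition 2. Section 5 shows that the improvement is strict.

To describe when the conditions can hold, put $k'=\min(k,N)$, $l'=\min(l,n)$ and
$$\Delta=(ml'-n)(k'-n)-n(n-1),\qquad k_*=\Big\lceil\frac{mn-1}{m-1}\Big\rceil,\qquad l_*=\Big\lceil\frac{N-1}{m(r-1)}\Big\rceil .$$

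**Theorem 2** *Under Condition 1, the following hold for almost every $\theta$.*

1. *If $\Delta<0$, each $p(u)$ takes all values in a nondegenerate interval over the points equivalent to $\theta$. This applies whenever $k<k_*$ or $l<l_*$.*
2. *If $k\ge k_*$ and $l\ge n$, Condition 2 holds.*
3. *If $k\ge N$ and $l\ge l_*$, Condition 3 holds.*

Thus $k_*$ and $l_*$ are the exact minima for the two covariates separately. For a binary outcome and five exposure levels there are 32 types, while $k_*=20$ and $l_*=7$. The two minima need not be attainable together.

### 3.2 Case 2: Identification beyond the rank conditions

Let $m=2$. When $l<r$ and $k<r^2$, neither rank condition can hold. Identification nevertheless extends down to the bound in Theorem 2.

**Theorem 3** *Let the exposure be binary and let Condition 1 hold, so that*
$$\Delta=(2l'-r)(k'-r)-r(r-1),\qquad k'=\min(k,r^2),\quad l'=\min(l,r).$$
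*For every $r\ge2$ and almost every $\theta$, the following hold.*

1. *If $\Delta<0$, no joint probability $p(u)$ is identifiable.*
2. *If $\Delta>0$, then $\theta$ is identifiable.*
3. *If $\Delta=0$, only finitely many points are equivalent to $\theta$. If also $l\ge r$ or $k\ge r^2$, then $\theta$ is identifiable.*

In particular, $\Delta\ge0$ is necessary and sufficient for generic identification up to finitely many alternatives. Where part 3 leaves uniqueness open, one more category of either covariate gives uniqueness.

Table 1: Minimal pairs $(k,l)$ for which Theorem 3 gives uniqueness. A star means that $(k-1,l)$ gives finitely many solutions. For the other entries, identification fails at $(k-1,l)$.

| $r$ | Direct analogue of [1] | Theorem 3 |
|---|---|---|
| 2 | (4, 4) | (3, 2) |
| 3 | (9, 9) | (5, 3), (9, 2) |
| 4 | (16, 16) | (7, 4), (11, 3)* |
| 5 | (25, 25) | (9, 5), (12, 4), (25, 3) |
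| 10 | (100, 100) | (19, 10), (22, 9), (26, 8)\*, (33, 7), (56, 6)\* |

## 4 Estimation

Estimation is treated as a singular problem in [1]. In the identifiable range, singularity is confined to a null set.

**Proposition 1** *Suppose that $(m,r,k,l)$ is such that almost every $\theta$ is identifiable. For almost every $\theta$, the Fisher information $I(\theta)$ is nonsingular in affine coordinates on $\Theta$. A maximum likelihood estimator over $\Theta$, based on $M$ independent observations, then satisfies $\sqrt M(\hat\theta-\theta)\to\mathcal N(0,I(\theta)^{-1})$ in distribution.*

The delta method gives the corresponding limits for $p(u)$, PN, PS and PNS.

## 5 Numerical Example

Let $X$ and $Y$ take the values 1 and 0, with $k=3$ and $l=2$. Theorem 2 of [1] does not apply.

Table 2: The vectors $144\,(p(x,y,z,w))_z$ and the planes they span.

| $(x,y)$ | $w=1$ | $w=2$ | Plane |
|---|---|---|---|
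| (1, 1) | (8, 17, 5) | (10, 10, 4) | $t_1+t_2=5t_3$ |
| (1, 0) | (3, 3, 6) | (5, 5, 8) | $t_1=t_2$ |
| (0, 1) | (9, 3, 6) | (5, 2, 5) | $t_1+t_3=5t_2$ |
| (0, 0) | (3, 6, 3) | (5, 8, 5) | $t_1=t_3$ |

Condition 2 holds. For $(Y_1,Y_0)=(1,1),(1,0),(0,1),(0,0)$, intersecting the planes gives
$$6b_u=(4,1,1),\ (1,4,1),\ (1,1,4),\ (2,2,2).$$
Solving (1) gives $p(u)=1/4,\,1/3,\,1/6,\,1/4$. Hence PNS $=1/3$, and the coefficients in the first row give PN $=2/3$.

## 6 Discussion

Condition 1 is a substantive assumption about the response type. It does not follow from independence given a richer confounder. It also need not survive dichotomizing the outcome, which is why multivalued outcomes need their own analysis.

Two questions remain open. The first is uniqueness when $m=2$, $\Delta=0$, $l<r$ and $k<r^2$; the smallest case is $(r,k,l)=(4,10,3)$. The second is whether $\Delta>0$ suffices when $m\ge3$, $l<n$ and $k<N$. Outside Conditions 2 and 3, we also do not describe the exceptional null set or give an efficient algorithm.

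## References

[1] R. Shingaki and M. Kuroki. Identification and estimation of joint probabilities of potential outcomes in observational studies with covariate information. *NeurIPS*, 2021.

[2] J. Pearl. *Causality*. Cambridge University Press, 2nd edition, 2009.

[3] J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *Ann. Math. Artif. Intell.*, 28, 2000.

[4] N. Hashimoto, Y. Kawakami, and J. Tian. Bounds and identification of joint probabilities of potential outcomes and observed variables under monotonicity assumptions. arXiv:2602.18762, 2026.

[5] B. Koch and K. Imai. A general framework for identifying the joint potential outcome distribution through support restrictions. arXiv:2611.31900, 2026.

[6] P. Wu and X. Mao. The promises of multiple experiments: Identifying joint distribution of potential outcomes. arXiv:2504.20470, 2025.

[7] Z. Shahn and D. Madigan. Identification and estimation of joint potential outcome distributions from a single study. arXiv:2509.20506, 2025.

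[8] R. Shingaki and M. Kuroki. Probabilities of potential outcome types in experimental studies: Identification and estimation based on proxy covariate information. *AAAI*, 2023.

[9] Y. Kawakami, R. Shingaki, and M. Kuroki. Identification and estimation of the probabilities of potential outcome types using covariate information in studies with non-compliance. *AAAI*, 2023.

[10] R. Shingaki and M. Kuroki. Identification and estimation of "causes of effects" using covariate-mediator information. *AISTATS*, 2024.

[11] M. Kuroki and J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika*, 101, 2014.

[12] W. Miao, Z. Geng, and E. J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105, 2018.

[13] H. Guo, A. Ghassami, I. Shpitser, and E. L. Ogburn. Functional estimation under proxy-based full-law identification. arXiv:2609.15899, 2026.

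[14] M. Sitharam, M. Tarifi, and M. Wang. Combinatorial rigidity of incidence systems and application to dictionary learning. arXiv:1603.04109, 2016.

[15] L. Zheng, E. Riccietti, and R. Gribonval. Identifiability in two-layer sparse matrix factorization. arXiv:2110.01235, 2021.

[16] R. Connelly. Generic global rigidity. *Discrete Comput. Geom.*, 33, 2005.

[17] L. Chiantini and G. Ottaviani. On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.*, 33, 2012.

[18] A. Schofield. General representations of quivers. *Proc. London Math. Soc.*, 65, 1992.

[19] J. Brakensiek, S. Gopi, and V. Makam. Generic Reed–Solomon codes achieve list-decoding capacity. *STOC*, 2023. arXiv:2206.05256.

[20] M. W. Birch. A new proof of the Pearson–Fisher theorem. *Ann. Math. Statist.*, 35, 1964.

# Supplemental Material

## A.1 Proof of Theorem 1

**Sufficiency.** Take any point of $\Theta$ satisfying (1).

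Under Condition 2, the $n$ vectors $b_u$ with $u\in c$ must be a basis of $\operatorname{col}T_c$. Hence $b_u$ is the unique probability vector in $\bigcap_{c\ni u}\operatorname{col}T_c$.

Under Condition 3, all the $b_u$ are independent, and $\operatorname{col}T_{-v}=\operatorname{span}\{b_u:u\ne v\}$. Hence $b_u$ is the unique probability vector in $\bigcap_{v\ne u}\operatorname{col}T_{-v}$.

In both cases (1) then determines every $a_{u,c}$.

**Necessity.** Let $m=r=2$, let $\theta$ be interior and identifiable, and put $L_c=\operatorname{span}\{b_u:u\in c\}$. The two vectors in a cell differ, since otherwise we could move mass between them. So each $L_c$ is a plane.

Consequently, any small change of the probability vectors $b_u$ that keeps $\operatorname{col}T_c\subseteq L_c$ for all $c$ gives an equivalent point, because the coefficients in (1) vary continuously and stay positive. The two planes through $b_u$ are therefore distinct; otherwise we could move $b_u$ within them. Thus the four $b_u$ span a space of dimension three or four.

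*Dimension three.* Suppose that $T_c$ has rank one, with $c=\{u,v\}$. Its column space is spanned by a positive combination $t$ of $b_u$ and $b_v$. Let $c'$ and $c''$ be the other cells of $u$ and $v$. Move $b_u$ slightly within $L_{c'}$ to $b'_u$, and let $b'_v$ be the probability vector on the line $\operatorname{span}(b'_u,t)\cap L_{c''}$. This line varies continuously, since $L_c$ and $L_{c''}$ are distinct planes in a three-dimensional space. We obtain a different equivalent point, a contradiction. So every $T_c$ has rank two, and Condition 2 holds.

*Dimension four.* Suppose that $\operatorname{rank}T_{-u}<3$. Then a nontrivial combination $\sum_{v\ne u}s_va_v$ vanishes on all cells not containing $u$. For small $\epsilon$, replace each $b_v$ with $v\ne u$ by $b_v+\epsilon s_vb_u$, and replace $a_u$ by $a_u-\epsilon\sum_{v\ne u} s_va_v$. After renormalizing, this is a different equivalent point. So every $T_{-u}$ has rank three.

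Finally, restrict a linear relation among the $a_v$ to the cells not containing $u$. All its coefficients with $v\neq u$ must vanish. Since $u$ is arbitrary, the $a_v$ are independent. Thus $T$ has rank four, and Condition 3 holds. ∎

## A.2 Proof of Theorem 2

We drop the normalizations and work over $\mathbb C$. Put
$$V=\mathbb C^k,\qquad E_c=\mathbb C^l,\qquad E=\bigoplus_cE_c,\qquad E_u=\bigoplus_{c\ni u}E_c,$$
and define
$$F:\prod_u(V\times E_u)\to V\otimes E,\qquad F(\theta)=\sum_ub_u\otimes a_u .$$
"Generic" means on a nonempty Zariski open set. The properties we consider are invariant under the scalings $(b_u,a_u)\mapsto(t_ub_u,\,t\,a_u/t_u)$. The positive orthant is the product of the interior of $\Theta$ with the positive scalings. By Fubini's theorem, a generic property of this kind holds almost everywhere on $\Theta$.

When all $b_u$ and $a_u$ are nonzero, the scalings with $t=1$ give an $N$-dimensional subspace of $\ker dF$.

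**Lemma 1** *If $\dim\ker dF>N$ everywhere, the conclusion of Theorem 2(1) holds.*

*Proof.* Put $\pi_u=(\mathbf 1^\top b_u)(\mathbf 1^\top a_u)$, which equals $p(u)$ on $\Theta$. At a generic point, take a kernel vector $(\dot b,\dot a)$ that is not a scaling. For some $u$, the matrix $G=\dot b_ua_u^\top+b_u\dot a_u^\top$ is nonzero. Choose vectors $\phi$ and $\psi$ without zero entries such that $\phi^\top G\psi\ne0$.

Apply $\operatorname{diag}\phi$ to $V$ and $\operatorname{diag}\psi$ to $E$. This preserves every $E_u$ and the rank of $dF$. At the new point, $d\pi_u$ is nonzero on the transformed kernel vector. So the generic rank of $d(F,\pi_u)$ exceeds that of $dF$. Relabeling the outcomes separately for each exposure acts transitively on the types, so this holds for every $u$.

At a generic positive point, the constant rank theorem makes the real fiber of $F$ locally a manifold on which each $\pi_u$ has nonzero differential. Normalizing nearby points of this fiber proves the claim. ∎

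**Part 1.** At any point, choose a $k'$-dimensional subspace of $V$ containing all the $b_u$. In each $E_c$, choose an $l'$-dimensional subspace containing all the $a_{u,c}$. Perturbations within these subspaces form a space of dimension $N(k'+ml')$, and $dF$ maps them into a space of dimension $k'mrl'$. Hence
$$\dim\ker dF\ge N(k'+ml')-k'mrl'=N-r\Delta,$$
and Lemma 1 applies when $\Delta<0$.

If $\Delta\ge0$, both $ml'-n$ and $k'-n$ are positive, because two negative factors have product at most $(n-m)(n-1)$. Then $l'\le n$ gives $k\ge k_*$, and $k'\le N$ gives $l\ge l_*$.

**Part 2.** Since $k,l\ge n$, each $T_c$ generically has rank $n$ and column space $L_c=\operatorname{span}\{b_u:u\in c\}$.

We use Theorem 1.15 of [19]. For generic vectors in dimension $k$ and index sets $A_1,\dots,A_m$ of size at most $k$, the intersection of their spans has dimension
$$\max_{P_1\sqcup\dots\sqcup P_s=\{1,\dots,m\}}\Big(\sum_{i=1}^s\Big|\bigcap_{x\in P_i}A_x\Big|-(s-1)k\Big).$$
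For the $m$ cells containing $u$, the term being maximized is $k-\sum_if(|P_i|)$, where $f(j)=k-r^{m-j}$. The function $f$ is concave, $f(m)=k-1$, and $k\ge k_*$ gives $f(1)\ge(k-1)/m$. Thus $f(j)\ge j(k-1)/m$ on $[1,m]$, and the maximum is at most one. The intersection contains $b_u$, so it is a line.

**Part 3.** Since $k\ge N$, the $b_u$ are generically independent. Fix $u$. Form the matrix whose rows are the $a_v$ with $v\ne u$, restricted to the cells not containing $u$. Its nonzero entries are independent variables, so it generically has full row rank if Hall's matching condition holds.

Given a set of rows, let $s_x$ count the values other than $u_x$ that $v_x$ takes in this set. The set has at most $\prod_x(1+s_x)-1$ rows and meets $l\sum_xs_x$ columns. The difference
$$l\sum_xs_x+1-\prod_x(1+s_x)$$
is affine in each $s_x\in[0,r-1]$, so it is minimized at a vertex of the cube. There it equals $lj(r-1)+1-r^j$ for some $0\le j\le m$. This expression is concave in $j$, zero at $j=0$, and nonnegative at $j=m$ because $l\ge l_*$. Hall's condition follows.

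Thus every $T_{-u}$ has rank $N-1$. As at the end of A.1, the $a_v$ are independent, so $T$ has rank $N$. ∎

## A.3 Proof of Theorem 3

Theorems 1 and 2 settle the case $\Delta<0$, and also the cases $l\ge r$ and $k\ge r^2$. We therefore assume
$$m=2,\qquad l<r,\qquad k<r^2,\qquad \Delta=(2l-r)(k-r)-r(r-1)\ge0 .$$
Then $0<2l-r\le r-2$, and hence $k>2r-1$.

### Step 1: Reduction to a single point

Suppose that the $a_u$ are independent. Let $S$ be their span, let $Q=E/S$, and let $\bar E_u$ be the image of $E_u$ in $Q$. Since $a_u\in E_u$, we have $\dim\bar E_u\le2l-1$.

The image of $dF$ is $V\otimes S+\sum_ub_u\otimes E_u$. Its annihilator is
$$\Omega=\{\omega\in\operatorname{Hom}(Q,V^*):\ \omega(\bar E_u)\perp b_u\text{ for all }u\}.$$
Therefore
$$\operatorname{rank}dF-kN=k\dim Q-\dim\Omega=\dim\sum_ub_u\otimes\bar E_u\le N(2l-1). \tag{2}$$

Call a point *regular* if the $a_u$ are independent and equality holds in (2). At a regular point, $S\cap E_u=\mathbb Ca_u$, and $\ker dF$ consists of the scalings. Call a regular point *separating* if no nonzero vector of $Q$ is killed by every $\omega\in\Omega$.

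**Lemma 2** *If a regular complex point exists, almost every $\theta\in\Theta$ has finitely many equivalent points. If a separating complex point exists, almost every $\theta\in\Theta$ is identifiable.*

*Proof.* Regularity is a Zariski open condition. If it holds somewhere, the restriction of $F$ to $\{\mathbf 1^\top b_u=1\text{ for all }u\}$ is generically an immersion, so its generic fiber is finite.

On the regular set, $\Omega$ is a vector subbundle of $\operatorname{Hom}(E,V^*)$. Its common kernel contains the $N$-dimensional space $S$, so equality of these two spaces is also an open condition. If a separating point exists, a generic $\theta$ is therefore separating.

For generic $\theta$, moreover, $F(\theta)$ is a smooth point of the Zariski closure of the image of $F$, with tangent space $\operatorname{im}dF_\theta$. Let $F(\theta')=F(\theta)$. Then
$$V\otimes a'_u\subseteq\operatorname{im}dF_{\theta'}\subseteq\operatorname{im}dF_\theta,$$
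so every $\omega\in\Omega$ kills $a'_u$. Thus $a'_u\in S\cap E_u$, and $a'_u=t_ua_u$ for a scalar $t_u$. Independence of the $a_u$ gives $t_ub'_u=b_u$. For points of $\Theta$, this forces $t_u=1$. ∎

### Step 2: A dimension count

**Lemma 3** *Let $D_1,\dots,D_N$ be subspaces of a finite-dimensional complex space $D$, with*
$$\sigma=k\dim D-\sum_u\dim D_u\ge0 .$$
*Suppose that the subspaces $0\ne H\subsetneq D$ are covered by finitely many constructible families $\mathcal H$ such that*
$$\mathcal E:=\dim\mathcal H+\sum_u\dim(D_u\cap H)-k\dim H<0\quad\text{for all }H\in\mathcal H. \tag{3}$$
*Then, for generic $b\in V^N$, the space $\Omega_D=\{\omega\in\operatorname{Hom}(D,V^*):\omega(D_u)\perp b_u\text{ for all }u\}$ has dimension $\sigma$. If $\sigma>0$, it contains an injective map.*

*Proof.* The maps with kernel $H$ form a set of dimension at most $k(\dim D-\dim H)$. Each such map imposes $\dim D_u-\dim(D_u\cap H)$ independent linear conditions on $b_u$.

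By (3), the pairs $(\omega,b)$ with $\omega\in\Omega_D$ nonzero and not injective form a set of dimension less than $Nk+\sigma$. The pairs with $\omega$ injective form a set of dimension at most $Nk+\sigma$. Over a generic $b$, the two fibers therefore have dimension less than $\sigma$ and at most $\sigma$, respectively. Since $\Omega_D$ is a linear space of dimension at least $\sigma$, both claims follow. ∎

### Step 3: A choice of the $a_u$ that splits $Q$

View the types as an $r\times r$ array. The cells are its rows $R_i$ and columns $C_j$. Put $h=\lfloor r/2\rfloor$ and $\lambda=l-h$. Assign *owners* to types as follows.

- If $r=2h$, then $(i,j)$ is owned by $R_i$ when $i+j$ is even, and by $C_j$ otherwise.
- If $r=2h+1$, then $(i,j)$ is owned by $R_i$ when $j-i\in\{1,\dots,h\}$ modulo $r$, and by $C_j$ when $i-j\in\{1,\dots,h\}$ modulo $r$. Diagonal types have no owner.

Each cell owns $h$ types. Decompose
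$$E_c=\operatorname{span}\{e_v:v\text{ is owned by }c\}\oplus Q_c,\qquad\dim Q_c=\lambda .$$
For the types $v\in c$ not owned by $c$, choose vectors $g_{v,c}\in Q_c$, any $\lambda$ of which are independent. If $v$ has an owner and $c$ is its other cell, set $a_v=e_v-g_{v,c}$. If $v=(i,i)$ has no owner, set $a_v=g_{v,R_i}-g_{v,C_i}$.

These $a_v$ are independent, and $e_v=g_{v,c}$ in $Q$. Thus $Q$ is a direct sum of *blocks*. For even $r$, the blocks are the $2r$ spaces $Q_c$. For odd $r$, they are the $r$ spaces $(Q_{R_i}\oplus Q_{C_i})/\mathbb Ca_{(i,i)}$.

The space $\bar E_u$ is spanned by the two $Q_c$ with $c\ni u$, together with the images of the $e_v$ owned by those two cells. Each of these lies in a single block. Hence $\bar E_u$ is the direct sum of its parts $D_u$ in the blocks $D$, and $\Omega=\bigoplus_D\Omega_D$.

We now check the hypotheses of Lemma 3 for each block.

### Step 4: Even $r$

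Let $D=Q_c$. The $r$ types in $c$ have $D_u=D$. For each of the $h$ types $v\in c$ not owned by $c$, the other $r-1$ types in the owner of $v$ have $D_u=\mathbb Cg_{v,c}$. All remaining $D_u$ are zero. Therefore
$$\sum_u\dim D_u=r\lambda+h(r-1)=h(2l-1),\qquad\sigma=\Delta/2. \tag{4}$$

Group the subspaces $H$ by their dimension $\xi$, where $0<\xi<\lambda$, and by which $g_{v,c}$ they contain. If they contain $s$ of these vectors, then $s\le\xi$ and
$$\dim\mathcal H\le(\xi-s)(\lambda-\xi)\le(\xi-s)(r-1).$$
It follows that
$$\mathcal E\le(\xi-s)(r-1)+r\xi+(r-1)s-k\xi=(2r-1-k)\xi<0 .$$

### Step 5: Odd $r$

Here $2\le\lambda\le h$, because $\lambda=1$ would force $k\ge r^2$. Put $\gamma=k-2r+1$ and $\eta=h+1-\lambda$, so that $1\le\eta\le h$. The inequality $\Delta\ge0$ reads $(2\lambda-1)\gamma\ge4h\eta$. It implies
$$\gamma>2,\qquad\lambda\gamma>2h\eta,\qquad(\lambda-1)\gamma>h\eta. \tag{5}$$

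Fix the block belonging to the diagonal type $(i_0,i_0)$. It is $D=P+P'$, where $P=Q_{R_{i_0}}$ and $P'=Q_{C_{i_0}}$ have dimension $\lambda$ and meet in a line $\mathbb Cg_*$.

Let $J=\{i_0-1,\dots,i_0-h\}$ modulo $r$. The type $(i_0,j)$ is owned by its column exactly when $j\in J$, and it then gives a vector $g_j\in P$. Likewise, $(i,i_0)$ gives a vector $g'_i\in P'$ for $i\in J$. Any $\lambda$ of $g_*$ and the $g_j$ are independent, and the same holds in $P'$. The nonzero spaces $D_u$ are as follows.

| Type $u=(i,j)$ | $D_u$ | Number of types |
|---|---|---|
| $i=j=i_0$ | $D$ | 1 |
| $i=i_0\ne j$ | $P$ | $2h$ |
| $j=i_0\ne i$ | $P'$ | $2h$ |
| $i,j\in J$ | $\operatorname{span}(g_j,g'_i)$ | one for each pair |
| $j\in J,\ i\notin J\cup\{i_0\}$ | $\mathbb Cg_j$ | $h$ for each $j$ |
| $i\in J,\ j\notin J\cup\{i_0\}$ | $\mathbb Cg'_i$ | $h$ for each $i$ |

The spans in the fourth row are planes, since $\lambda\ge2$. Hence
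$$\sum_u\dim D_u=2\lambda-1+4h\lambda+4h^2=r(2l-1),\qquad\sigma=\Delta. \tag{6}$$

For a subspace $0\ne H\subsetneq D$, define the following numbers.

- $\alpha=\dim(H\cap P)$ and $\alpha'=\dim(H\cap P')$.
- $s$ and $s'$ count the $g_j$ and the $g'_i$ lying in $H$. Put $t=\alpha-s$ and $t'=\alpha'-s'$.
- $\tau$ is the dimension of the intersection of the images of $P$ and $P'$ in $D/H$.
- $\mu$ counts the pairs $(i,j)\in J^2$ for which $g_j$ and $g'_i$ have nonzero proportional images in $D/H$.

Form the families $\mathcal H$ by fixing $\alpha,\alpha',\tau$ and which of $g_*,g_j,g'_i$ lie in $H$. We have $\dim H=\alpha+\alpha'+\tau-1$. The planes in the table contribute $hs+hs'+\mu$ to $\sum_u\dim(D_u\cap H)$, so
$$\sum_u\dim(D_u\cap H)=\dim H+2h(\alpha+\alpha'+s+s')+\mu .$$
Since $k=4h+1+\gamma$, we obtain
$$\mathcal E=\dim\mathcal H+\mu-2h(t+t')-\gamma(\alpha+\alpha')-(4h+\gamma)(\tau-1). \tag{7}$$

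**The case $\tau=0$.** Here $g_*\in H$, $\mu=0$, and $H=(H\cap P)+(H\cap P')$. In particular $\alpha,\alpha'\ge1$, and (7) becomes
$$\mathcal E=\dim\mathcal H-2h(t-1)-2h(t'-1)-\gamma(\alpha+\alpha'-1).$$

If $\alpha<\lambda$, then $H\cap P$ contains $s+1$ prescribed independent vectors. So $t\ge1$, and $H\cap P$ varies in dimension at most $(t-1)(\lambda-\alpha)\le2h(t-1)$. The same applies to $P'$. Thus $\mathcal E<0$ when $\alpha,\alpha'<\lambda$.

Otherwise, say $\alpha=\lambda$. Then $\alpha'<\lambda$, since $H\neq D$. Now $H\cap P$ is fixed and $t-1=-\eta$. By (5), $\mathcal E\le2h\eta-\gamma\lambda<0$.

**The case $\tau\ge1$.** Here $\alpha,\alpha'<\lambda$, so $t,t'\ge0$. Put $d=\dim D/H=2\lambda-\alpha-\alpha'-\tau$. We claim that
$$\dim\mathcal H\le t(\lambda-\alpha)+t'(\lambda-\alpha')+(\tau-1)d. \tag{8}$$
Indeed, $H$ is determined by $H\cap P$, by $H\cap P'$, and by the $\tau$-dimensional kernel of the surjection
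$$P/(H\cap P)\oplus P'/(H\cap P')\to D/H .$$
If $g_*\notin H$, this kernel contains the nonzero class of $(g_*,-g_*)$, and the three choices give the three terms in (8). If $g_*\in H$, they give at most
$$(t-1)(\lambda-\alpha)+(t'-1)(\lambda-\alpha')+\tau d,$$
which is smaller than the right side of (8) by $\tau$. This proves (8).

Since $\lambda\le h$ and $d\le2h$, equations (7) and (8) give
$$\mathcal E\le\mu-h(t+t')-\gamma(\alpha+\alpha')-(2h+\gamma)(\tau-1). \tag{9}$$

It remains to bound $\mu$. The preimage in $P$ of a line in $D/H$ has dimension at most $\alpha+1$. If $\alpha\le\lambda-2$, it contains at most $\alpha+1$ of the $g_j$. If $\alpha=\lambda-1$, it contains at most $h=\alpha+\eta$ of them. In both cases, $s$ of them have image zero. So at most $t+\nu$ of the $g_j$ have a nonzero image on any given line, where
$$\nu=1\ \text{ if }\alpha\le\lambda-2,\qquad\nu=\eta\ \text{ if }\alpha=\lambda-1 .$$
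Define $\nu'$ for $P'$ in the same way.

Suppose that $\tau\ge2$. Then $\alpha\le\lambda-2$, so $\mu\le h(t+1)$. By (9), $\mathcal E\le h-(2h+\gamma)<0$.

Suppose that $\tau=1$. All proportional pairs then lie on one line, so $\mu=\mu_1\mu_2$ with $\mu_1\le t+\nu$ and $\mu_2\le\min(h,t'+\nu')$. Thus
$$\mu\le ht+\nu(t'+\nu')\le h(t+t')+\nu\nu',$$
and (9) gives $\mathcal E\le\nu\nu'-\gamma(\alpha+\alpha')$. Here $\alpha+\alpha'=\dim H\ge1$. If $\alpha,\alpha'\le\lambda-2$, this bound is at most $1-\gamma<0$. Otherwise it is at most $\eta^2-\gamma(\lambda-1)$, which is negative by (5).

This establishes (3) in every case.

### Step 6: Conclusion

Choose $b$ generic for all the finitely many blocks at once. Lemma 3 gives $\dim\Omega_D=\sigma$ in each block. Summing (4) over $2r$ blocks, or (6) over $r$ blocks, yields
$$k\dim Q-\dim\Omega=r^2(2l-1).$$
By (2), the point is regular.

If $\Delta>0$, every $\Omega_D$ contains a map injective on $D$. These maps, extended by zero to the other blocks, belong to $\Omega$ and have common kernel zero in $Q$. The point is therefore separating. Lemma 2 completes the proof. ∎

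## A.4 Proof of Proposition 1

Birch's theorem [20] gives the stated limit for a multinomial model under four hypotheses: the true parameter is interior, the cell probabilities are positive, the parametrization has an injective derivative there, and its inverse is continuous there.

The first two hold almost everywhere. Since almost every $\theta$ is identifiable, Lemma 1 shows that $\ker dF$ generically consists only of the scalings. No nonzero scaling direction is tangent to $\Theta$, so the derivative on $\Theta$ is injective and $I(\theta)$ is nonsingular. Finally, $\Theta$ is compact and $\theta$ is identifiable, so $F(\theta_j)\to F(\theta)$ implies $\theta_j\to\theta$. ∎
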